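# The number of moments lost to NOD errors in fixed design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the minimax risk of fixed design regression under negatively orthant dependent (NOD) errors having bounded $p$th moments with the risk under i.i.d. errors. For $p\ge 8$, every design of size $n$, every linear space of regression functions and every seminorm loss, the NOD risk is at most $C\log^6 n$ times the risk under i.i.d. Student errors with $p/2-1$ degrees of freedom. The same holds for every convex class when the supremum over the class is taken inside the expectation. The number $p/2-1$ is exact: for $p\ge2$ and $s>\max(1,p/2-1)$, there are linear models in which NOD errors with identical symmetric marginals and $p$ moments are harder, by a power of $n$, than all i.i.d. errors with $s$ moments. For symmetric convex classes bounded at the design points, two moments suffice, and the loss relative to normal errors is at most of order $\log n$.

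**AMS Mathematical Subject Classification 2020:** 62G08; 62C20; 60E15.

**Keywords:** NOD errors, minimax risk, moment conditions, convex class, Student distribution

## 1 Introduction

We study the regression model

$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $n\ge2$, the $x_i$ are fixed points of a set $A$, and $g$ lies in a known nonempty convex class $\mathcal G$ of real functions on $A$. The loss is a seminorm $\|\cdot\|$ on the linear span of $\mathcal G$, for instance a pointwise, $L^r$ or uniform one.

Much of the work on (1.1) concerns the weighted estimator $\sum_iW_{ni}(x)Y_i$ of Georgiev [1]. Liang and Jing [2] studied it under negatively associated errors. Yang et al. [3] passed to NOD errors with bounded moments and gave conditions for mean, uniform and almost sure convergence. Shen [4] and He [5], among others, treated widely orthant dependent errors. These papers extend conclusions known under independence, one estimator at a time. The question behind them is how much statistical accuracy is lost when independence is weakened to NOD.

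For general classes and designs, the available minimax theory mainly concerns normal errors. Donoho [6] treated linear functionals over convex classes, Juditsky and Nemirovski [7,8] treated families of convex sets and norms with additional structure, and Neykov [9] treated bounded convex sets in Euclidean loss. Han and Wellner [10] studied how heavy tails affect least squares. We know of no earlier comparison between NOD and independent errors that assumes only finitely many moments and holds for all designs and losses.

The following definitions are needed. We write $\mathbf g=(g(x_1),\dots,g(x_n))$.

**Definition 1.1** (cf. Joag-Dev and Proschan [11]). *A random vector $(\varepsilon_1,\dots,\varepsilon_n)$ is NOD if, for all real $y_1,\dots,y_n$,*

$$P(\varepsilon_i>y_i\ \forall i)\le\prod_iP(\varepsilon_i>y_i),\qquad P(\varepsilon_i\le y_i\ \forall i)\le\prod_iP(\varepsilon_i\le y_i).$$

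**Definition 1.2** *An estimator is a map $\hat g:\mathbb R^n\to\operatorname{span}\mathcal G$ such that $\|\hat g(\cdot)-g\|$ is Borel for each $g$ in the span. For a family $\mathcal P$ of laws of $\varepsilon$, put*

$$R(\mathcal P)=\inf_{\hat g}\sup_{P\in\mathcal P}\sup_{g\in\mathcal G}E\|\hat g(\mathbf g+\varepsilon)-g\|,\qquad
R^*(\mathcal P)=\inf_{\hat g}\sup_{P\in\mathcal P}E\sup_{g\in\mathcal G}\|\hat g(\mathbf g+\varepsilon)-g\|,$$

*with outer expectation in the second formula.*

Thus $R$ is the usual minimax risk and $R\le R^*$. The customary bound for a weighted estimator, its maximal bias plus a noise term free of $g$, is a bound for $R^*$.

In this article we show that, over all linear models and for $p\ge8$, $p$ moments under NOD are worth exactly $p/2-1$ moments under i.i.d. sampling. Half of the exponent is lost because a large positive error may bring a large negative one with it. One further moment is lost because orthant inequalities barely restrict the precise values of large errors, which can therefore imitate a regression function.

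The upper bounds start from a family of functions that NOD errors can hide. We simplify this family by $O(\log n)$ rounds of averaging, and a good estimator for i.i.d. errors certifies that each round changes the loss only slightly. Iterated planting comes from the work on spread families by Alweiss et al. [12] and Frankston et al. [13]. The use of posterior resampling and second moments there is due to Mossel et al. [14]. We also use the density-restoring partition of Göös et al. [15] and a truncation in the manner of Catoni [16].

Throughout, $L=4+\log n$, and $|\cdot|$ denotes the Euclidean norm or the cardinality of a set. Relative entropy is written $K(\cdot\|\cdot)$ and mutual information $I(\cdot\,;\cdot)$. Constants $C$ may change from line to line and, except in the proof of Theorem 2.2, depend only on $p$. Section 2 states the results, Section 3 contains the lemmas, and Section 4 gives the proofs.

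## 2 The main results

We use the following error laws.

- $\mathcal N_p$ consists of all NOD laws with $E\varepsilon_i=0$ and $E|\varepsilon_i|^p\le1$ for every $i$.
- $\mathcal I_s$ consists of all i.i.d. laws with $E\varepsilon_i=0$ and $E|\varepsilon_i|^s\le1$.
- $P_q$ is the i.i.d. law with marginal density proportional to $(1+y^2)^{-q/2}$. Up to scale, this is Student's law with $q-1$ degrees of freedom.
- $\Phi$ is the i.i.d. standard normal law.

**Theorem 2.1** *Let $p\ge8$. For every design, convex class $\mathcal G$ and seminorm,*

$$R^*(\mathcal N_p)\le C(\log n)^6\,R^*(P_{p/2}). \tag{2.1}$$

*If $\mathcal G$ is a linear space, then*

$$R(\mathcal N_p)\le R^*(\mathcal N_p)\le C(\log n)^6\,R(P_{p/2}). \tag{2.2}$$

The next theorem shows that no lighter Student law can serve in these bounds.

**Theorem 2.2** *Let $p\ge2$ and $s>\max(1,p/2-1)$. There is $c=c(p,s)>0$ with the following property. For infinitely many $n$, there exist a design, a linear space $\mathcal G$ and a single law $P\in\mathcal N_p$ with identical symmetric marginals such that, in the supremum norm,*

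$$R(P)\ge n^cR^*(\mathcal I_s),\qquad 0<R^*(\mathcal I_s)<\infty. \tag{2.3}$$

For symmetric classes that are not linear spaces, we can also compare with the usual minimax risk.

**Theorem 2.3** *Let $\mathcal G=-\mathcal G$ be convex, with any design and seminorm.*

*(a) If $p\ge8$, then $R^*(\mathcal N_p)\le C(\log n)^5R(P_{p/4})$.*

*(b) If $|g(x_i)|\le B$ for all $g\in\mathcal G$ and all $i$, where $B\ge1$, then $R^*(\mathcal N_2)\le CB(\log n)R(\Phi)$.*

**Remark 2.1** Let $p\ge8$ and $1<s<p/2-1$. A fixed rescaling of $P_{p/2}$ belongs to $\mathcal I_s$, so every linear model satisfies

$$R(\mathcal N_p)\le C_{p,s}(\log n)^6R(\mathcal I_s).$$

By Theorem 2.2, this fails by a power of $n$ whenever $s>p/2-1$. Taking $s=p=2$ in that theorem shows that the loss is already polynomial under the second moment assumption of [3]. It is caused by dependence alone, since the product law with the marginals of $P$ lies in $\mathcal I_2$. The same case shows that boundedness cannot be dropped from Theorem 2.3(b).

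**Remark 2.2** We do not determine the exact number of moments lost for unbounded classes when $2\le p<8$. For the usual risk over all symmetric convex classes and $p\ge8$, we show only that the critical number of degrees of freedom lies between $p/4-1$ and $p/2-1$. The logarithmic powers are not optimized. The estimators in Theorems 2.1 and 2.3 come from a compactness argument, and no claim is made about computing them.

**Example 2.1** The model in Theorem 2.2 is a collection of small regressions through the origin. Fix an integer $k\ge2$, and put $d=4k$ and $\mathcal U=\{1+j/N:1\le j\le N\}$. The design points are the pairs $(u,j)$ with $u\in\mathcal U^d$ and $1\le j\le d$, so $n=dN^d$. The space $\mathcal G$ consists of the functions

$$g(u,j)=\theta_uz_j(u),\qquad z_j(u)=(-1)^ju_j,\qquad \theta_u\in\mathbb R. \tag{2.4}$$

Put $\beta=(s+1)/2$. For fixed large $d$, we shall see that the NOD risk is at least of order $N^{4/p}$, whereas $R^*(\mathcal I_s)=O(N^{d/(\beta d-1)})$.

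## 3 Some lemmas

We use the data processing and Pinsker inequalities and the following two standard facts (see [17]):

$$\int\varphi\,d\mu\le K(\mu\|\pi)+\log\int e^\varphi d\pi, \tag{3.1}$$

$$K\big(Q(\cdot\mid E)\,\|\,Q'\big)\le\frac{K(Q\|Q')+\log2}{Q(E)}. \tag{3.2}$$

The first is the Donsker–Varadhan inequality. The second follows by splitting $K(Q\|Q')$ over $E$ and its complement.

**Lemma 3.1** (cf. Bozorgnia et al. [18]). *Let $(\varepsilon_i)$ be NOD and let the functions $f_i$ be all nondecreasing or all nonincreasing. Then $(f_i(\varepsilon_i))$ is NOD. If also $f_i\ge0$, then $E\prod_if_i(\varepsilon_i)\le\prod_iEf_i(\varepsilon_i)$.*

Write $[y]=(\lfloor ny_i\rfloor/n)_{i\le n}$ for $y\in\mathbb R^n$, and put $\psi(x)=\max(-1,\min(x,1))$.

**Lemma 3.2** *Let $p\ge2$, let the law of $\varepsilon$ belong to $\mathcal N_p$, and put $\xi=[\varepsilon]$. For either common sign, every index set $T$, all $a_i>0$ and all $t\in\mathbb R^n$,*

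$$P(\pm\xi_i\ge a_i,\ i\in T)\le\prod_{i\in T}(2/a_i)^p,\qquad
E\exp\Big\{\tfrac12\sum_i\psi(t_i\xi_i)\Big\}\le e^{1+3|t|^2}. \tag{3.3}$$

**Proof.** The vector $\xi$ is NOD, with $E|\xi_i|^p\le2^p$ and $|E\xi_i|\le1/n$. This gives the first bound. Since $e^{\psi(x)}\le1+x+x^2$,

$$Ee^{\psi(t_i\xi_i)}\le\exp\{5t_i^2+1/(4n^2)\}.$$

Apply Lemma 3.1 separately to the indices with $t_i\ge0$ and with $t_i<0$, and then use the Cauchy–Schwarz inequality. ∎

Let $\mathcal K=\mathcal G-\mathcal G$, a symmetric convex set. A *pairing* is a measure $w$ on a finite set $\Omega$, together with maps $\xi^1,\xi^2:\Omega\to n^{-1}\mathbb Z^n$ and $h:\Omega\to\mathcal K$, subject to two conditions. First,

$$|h(x_i)-\xi_i^1+\xi_i^2|\le2/n\quad\text{on }\Omega,\text{ for all }i. \tag{3.4}$$

Second, the sum of the images of $w$ under $\xi^1$ and $\xi^2$ is dominated by a finite mixture of laws of vectors $[\varepsilon]$ as in Lemma 3.2.

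**Lemma 3.3** *If $\int\|h\|\,dw\le t$ for every pairing, then $R^*(\mathcal N_p)\le2t$.*

**Proof.** We first find $D:n^{-1}\mathbb Z^n\to[0,\infty]$ such that

- $D(\xi^1)+D(\xi^2)\ge\|h\|$ for every triple satisfying (3.4);
- $ED([\varepsilon])\le t$ for every law in $\mathcal N_p$.

These conditions define closed subsets of a compact product space, the second by Fatou's lemma. It therefore suffices to satisfy finitely many of them. By linear programming duality, that is possible if $\int\|h\|\,dw\le t$ for the pairings formed from the finitely many triples and laws involved. Hence $D$ exists.

Fix $r>0$. Given $y$, consider all $(g',e')\in\mathcal G\times\mathbb R^n$ with $[\mathbf g'+e']=[y]$. Choose one, depending only on $[y]$, that minimizes $D([e'])$ to within $r$, and set $\hat g(y)=g'$. If $y=\mathbf g+\varepsilon$, then $(g,\varepsilon)$ is a competitor, and $([\varepsilon],[e'],g'-g)$ satisfies (3.4). Thus $\|\hat g(y)-g\|\le2D([\varepsilon])+r$ for every $g$. Let $r\downarrow0$. ∎

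A *replica of $\zeta$ given $Y$* is a variable $\tilde\zeta$ which, conditionally on $Y$, is an independent copy of $\zeta$.

**Lemma 3.4** *Let $P$ be $P_q$ or $\Phi$, with density $f$ on $\mathbb R^n$, and put*

$$k(z,z')=\int\frac{f(y-z)f(y-z')}{f(y)}\,dy.$$

*Let $\zeta$ have a finitely supported law $\nu$, and suppose that $K(\operatorname{law}(\zeta,W)\|\nu\otimes P)\le\Delta$. Let $Y=W+Z(\zeta)$ for some map $Z$, and let $\tilde\zeta$ be a replica of $\zeta$ given $Y$. Then*

$$I(\zeta;\tilde\zeta)+K(\operatorname{law}Y\|P)\le2\Delta+E\log k(Z(\zeta),Z(\tilde\zeta)).$$

**Proof.** Let $f_\zeta$ be the conditional density of $Y$ and $m$ its marginal density. Relative to $\nu\otimes\nu\otimes dy$, the triple $(\zeta,\tilde\zeta,Y)$ has density $f_\zeta f_{\tilde\zeta}/m$. Compare it with the probability density

$$\frac{f(y-Z(\zeta))\,f(y-Z(\tilde\zeta))}{f(y)\,k(Z(\zeta),Z(\tilde\zeta))}.$$

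The relative entropy is at most $2\Delta-K(\operatorname{law}Y\|P)+E\log k$. Under the comparison density, $(\zeta,\tilde\zeta)$ has law $\nu\otimes\nu$. By data processing, the relative entropy is therefore at least $I(\zeta;\tilde\zeta)$. ∎

For $P=\Phi$, we have $\log k(z,z')=\langle z,z'\rangle$. For $P=P_q$, put

$$\gamma(z,z')=q\sum_i\min\big\{|z_iz_i'|,\ \log(1+|z_i|),\ \log(1+|z_i'|)\big\}.$$

The marginal density $f_1$ satisfies $|(\log f_1)''|\le q$ and $f_1(y+x)\le(1+|x|)^qf_1(y)$. Consequently,

$$\Big|\log\frac{f(y+z)f(y+z')}{f(y)f(y+z+z')}\Big|\le2\gamma(z,z'),\qquad \log k(z,z')\le\gamma(z,z'). \tag{3.5}$$

For the product term in the second bound, integrate the inequality
$f_1(y-x)f_1(y-x')/f_1(y)\le e^{q|xx'|}f_1(y-x-x')$.

**Lemma 3.5** (cf. Göös et al. [15]). *Let $F$ be a random finite set on a finite probability space, and let $\kappa_\alpha\in(0,1]$. There is a partition into cells $C_j$, with sets $F_j$, such that $F\supset F_j$ on $C_j$,*

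$$P(\alpha\in F\mid C_j)\le\kappa_\alpha\qquad(\alpha\notin F_j),$$

*and the entropy of the partition is at most $1+\sum_jP(C_j)\sum_{\alpha\in F_j}\log(1/\kappa_\alpha)$.*

**Proof.** Discard null points. Let $D_j$ be the part of the space not covered by earlier cells. Choose $F_j$ maximal under inclusion subject to

$$P(F\supset F_j\mid D_j)\ge\prod_{\alpha\in F_j}\kappa_\alpha,$$

and put $C_j=D_j\cap\{F\supset F_j\}$. The empty set is eligible, and each cell has positive probability, so the procedure ends. Maximality gives the conditional bound. Finally,

$$\log\frac1{P(C_j)}\le\log\frac1{P(D_j)}+\sum_{\alpha\in F_j}\log\frac1{\kappa_\alpha},$$

and $\sum_jP(C_j)\log(1/P(D_j))\le\int_0^1\log(1/x)\,dx=1$. ∎

We now prepare the objects to be averaged. Fix a pairing, $u>0$ and $\delta\in(0,1)$ such that

$$w(\|h\|>u)>\delta, \tag{3.6}$$

and put $\ell=1+\log(2/\delta)$ and $J=\lceil2\log_2n\rceil\le3L$.

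Restrict $w$ to the points where $\|h\|>u$ and all $|\xi_i^j|\le2(2n/\delta)^{1/p}$. By (3.3), the latter restriction removes mass at most $\delta/2$. Merge points with the same $(\xi^1,\xi^2)$, keeping one of their values of $h$, and normalize. We obtain a probability $\pi$, whose support we again call $\Omega$. Under $\pi$, each $\xi^j$ satisfies (3.3) with the right sides multiplied by $2/\delta$. Moreover,

$$\log|\Omega|\le Cn(L+\ell). \tag{3.7}$$

In the rest of this section, let $p\ge8$ and **multiply $\xi^1$, $\xi^2$ and $h$ by $\delta^{1/p}$**. Then $h\in\mathcal K$, $\|h\|>\delta^{1/p}u$, $|\xi_i^j|\le Cn$, and (3.4) still holds. Also,

$$\pi(\pm\xi_i^j\ge a_i,\ i\in T)\le\prod_{i\in T}2^{p+1}a_i^{-p},\qquad
\log\int e^{\frac12\sum_i\psi(t_i\xi_i^j)}d\pi\le\ell+3|t|^2. \tag{3.8}$$

Put $b=2^{(p+3)/2}$ and $a_0=\sqrt{eb}$. A *mark* is a triple $\alpha=(i,j,a)$ with $i\le n$, side $j\in\{1,2\}$ and level $a\in\{a_0,2a_0,4a_0,\dots\}$. Only the $O(L)$ levels $a\le Cn$ are needed. Define

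$$S(\omega)=\{(i,j,a):a\le|\xi_i^j(\omega)|<2a\},\qquad \kappa_\alpha=eba^{-2}\le1.$$

Let $F$ be a set of marks from one side. For each assignment of signs to its coordinates, bound the probability by the geometric mean of the bounds (3.8) for the positive and negative groups. Summing over the assignments gives the first inequality below. A further geometric mean over the two sides gives the second:

$$\pi(F\subset S)\le\prod_{\alpha\in F}ba^{-p/2}\quad\text{(one side)},\qquad
\pi(F\subset S)\le\prod_{\alpha\in F}ba^{-p/4}\quad\text{(any }F). \tag{3.9}$$

A *state of order $\tau\le J$* is a pair $\zeta=(\mu,F)$, with $\mu$ a probability on $\Omega$ and $F$ a set of marks, such that

$$\mu(F\subset S)=1,\qquad \mu(\alpha\in S)\le\tau\kappa_\alpha\quad(\alpha\notin F).$$

Write $h_\zeta=\int h\,d\mu\in\mathcal K$, $m_i^j=\int\xi_i^jd\mu$ and $H(\zeta)=K(\mu\|\pi)$. The set $F$ contains at most one mark with a given $(i,j)$. Let $a_i^j$ be its level, or $0$ if there is none. Since $p/4\ge2$, (3.9) yields

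$$H(\zeta)\ge\log\frac1{\pi(F\subset S)}\ge\sum_{\alpha\in F}\Big(1+\log\frac1{\kappa_\alpha}\Big)\ge|F|. \tag{3.10}$$

An *ensemble* is a finitely supported law $\nu$ on states of a given order whose barycenter $\int\mu\,d\nu$ is at most $e^6\pi$. We put $H(\nu)=\int H(\zeta)\,d\nu$.

**Lemma 3.6** *For every state and each side $j$,*

$$|m_i^j|\le CL\max(1,a_i^j),\qquad \sum_{i:\,a_i^j=0}(m_i^j)^2\le CL\,(H(\zeta)+\ell).$$

**Proof.** Omit the superscript $j$. If $a_i>0$, then $|m_i|\le2a_i$. Otherwise,

$$|m_i|\le a_0+\sum_a2a\cdot\tau eba^{-2}\le CL.$$

Put $t_i=m_i/(\Lambda L)$ when $a_i=0$, and $t_i=0$ otherwise. For a large constant $\Lambda$, we have $|t_i|a_0\le1$. Since $\psi(t_i\xi_i)=t_i\xi_i$ unless $|t_i\xi_i|>1$,

$$\int|t_i\xi_i-\psi(t_i\xi_i)|\,d\mu\le|t_i|\sum_{a:\,2a|t_i|>1}2a\cdot\tau eba^{-2}\le CLt_i^2.$$

Thus (3.1) and (3.8) give

$$\Lambda L|t|^2=\sum_it_im_i\le2(H(\zeta)+\ell)+CL|t|^2,$$

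where $C$ does not depend on $\Lambda$. Choosing $\Lambda\ge2C$ proves the claim. ∎

For $\sigma\ge2$, define vector-valued functions of the state by

$$X(\zeta)=\mathbf h_\zeta/\sigma,\qquad V_i(\zeta)=\sigma^{-1}m_i^2\,\mathbf 1\{a_i^2>0\},\qquad U=X+V. \tag{3.11}$$

Here, as above, the superscript 2 denotes the side. The large coordinates of $U$ come only from side 1, and those of $V$ only from side 2. Put $\epsilon=C_0L/\sigma$, where $C_0=C_0(p)$ is sufficiently large.

**Lemma 3.7** *Suppose that $\epsilon\le1/L$. In Lemma 3.4, let $\nu$ be an ensemble and $P=P_q$, where $(Z,q)$ is $(U,p/2)$, $(V,p/2)$ or $(X,p/4)$. With $\Theta=\Delta+\epsilon(H(\nu)+\ell)$,*

$$K(\operatorname{law}Y\|P_q)\le C\Theta,\qquad I(\zeta;\tilde\zeta)+E\gamma(Z(\zeta),Z(\tilde\zeta))\le CL\Theta.$$

**Proof.** In the three cases, let $a_i(\zeta)$ be $a_i^1$, $a_i^2$ and $\max(a_i^1,a_i^2)$, respectively. By (3.4), (3.10) and Lemma 3.6,

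$$|Z_i|\le\epsilon\max(1,a_i),\qquad \sum_{a_i=0}Z_i^2\le\epsilon^2(H(\zeta)+\ell),\qquad |\{i:a_i>0\}|\le H(\zeta).$$

By (3.9) and the bound on the barycenter, all positive levels $a_i'$ satisfy

$$\nu(a_i=a_i',\ i\in T)\le\prod_{i\in T}C(a_i')^{-q}. \tag{3.12}$$

Write $\tilde a_i=a_i(\tilde\zeta)$. The indices with $a_i=\tilde a_i=0$ contribute at most $q\epsilon^2(H(\nu)+\ell)$ to $E\gamma$. Those with exactly one positive level contribute at most $2q\epsilon H(\nu)$. Hence

$$E\gamma\le C\epsilon(H(\nu)+\ell)+G,\qquad G=E\sum_{i:\,\tilde a_i>0}q\log(1+\epsilon a_i). \tag{3.13}$$

Let $\lambda_a=(1+\epsilon a)^{q(1+1/L)}-1$. Since $a\le Cn$, we have $\lambda_a\le C(\epsilon a+(\epsilon a)^q)$. As $q\ge2$,

$$\sum_aa^{-q}\lambda_a\le C(\epsilon+L\epsilon^q)\le C\epsilon.$$

For a fixed index set $T$, expanding the product and using (3.12) gives

$$\int\prod_{i\in T}\Big(1+\sum_a\lambda_a\mathbf 1\{a_i=a\}\Big)d\nu\le e^{C\epsilon|T|}.$$

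Apply (3.1) conditionally on $\tilde\zeta$, with $T=\{i:\tilde a_i>0\}$. We obtain

$$(1+1/L)G\le I(\zeta;\tilde\zeta)+C\epsilon H(\nu).$$

On the other hand, Lemma 3.4, (3.5) and (3.13) give

$$I(\zeta;\tilde\zeta)+K(\operatorname{law}Y\|P_q)\le G+C\Theta.$$

Therefore $G/L+K(\operatorname{law}Y\|P_q)\le C\Theta$, and both assertions follow. ∎

**Lemma 3.8** *Let $\nu$ be an ensemble of order $\tau<J$. Suppose that $\zeta$ and $\tilde\zeta$ both have law $\nu$ and that $\|h_\zeta-h_{\tilde\zeta}\|\le D$ almost surely. Then there is an ensemble $\nu^+$ of order $\tau+1$, with the same barycenter, such that*

$$H(\nu^+)\le CL\big(1+I(\zeta;\tilde\zeta)\big),\qquad
\min_{\operatorname{supp}\nu^+}\|h_\zeta\|\ge\min_{\operatorname{supp}\nu}\|h_\zeta\|-D.$$

**Proof.** Write $\tilde\zeta=(\tilde\mu,\tilde F)$. For each value of $\zeta$, apply Lemma 3.5 to $\tilde F$ under the conditional law of $\tilde\zeta$. Let $\mathsf C$ be the resulting random cell and $F^+$ its associated set. Put $\mu^+=E(\tilde\mu\mid\zeta,\mathsf C)$.

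We have $\mu^+(F^+\subset S)=1$ and $\mu^+(\alpha\in S)\le\kappa_\alpha+\tau\kappa_\alpha$ for $\alpha\notin F^+$. Thus the law $\nu^+$ of $(\mu^+,F^+)$ has order $\tau+1$ and the same barycenter. By convexity, $\int h\,d\mu^+$ lies within $D$ of $h_\zeta$. This proves the second inequality.

Put $T=E\sum_{\alpha\in F^+}\log(1/\kappa_\alpha)$, and draw $\omega$ from $\tilde\mu$. The barycenter has relative entropy at most 6 with respect to $\pi$. Data processing and Lemma 3.5 therefore give

$$H(\nu^+)\le I(\omega;\zeta,\mathsf C)+6\le I(\zeta;\tilde\zeta)+T+7.$$

By (3.10), $H(\nu^+)\ge E|F^+|+T$, so $E|F^+|\le I(\zeta;\tilde\zeta)+7$. Since $T\le CL\,E|F^+|$, the first inequality follows. ∎

## 4 Proofs of the main results

**Proof of Theorem 2.1:** Put $P=P_{p/2}$. Let $\rho$ be a finite number larger than $R^*(P)$, or larger than $R(P)$ when $\mathcal G$ is linear. If there is no such number, there is nothing to prove.

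*Step 1: a set of good errors.* With $r=4L\rho$, we claim that there is a Borel set $\mathcal E$ such that

$$P(\mathcal E)\ge1-1/L,\qquad \eta,\eta'\in\mathcal E,\ h\in\mathcal K,\ \eta-\eta'=\mathbf h\ \Longrightarrow\ \|h\|\le2r. \tag{4.1}$$

For (2.1), Markov's inequality gives an estimator and a set $\mathcal E$ of this probability on which the loss is at most $r$ for every $g$. If $h=g-g'$ in (4.1), then $\mathbf g'+\eta=\mathbf g+\eta'$, and the triangle inequality applies.

For (2.2) we use a Hunt–Stein averaging argument (cf. [19]). Since $R(P)<\infty$, $\mathbf g=0$ implies $\|g\|=0$. We may thus regard $\mathcal G$ as a subspace of $\mathbb R^n$, with orthogonal projection $\Pi$. Take an estimator with risk below $\rho$ and put

$$D_v(\eta)=\|\hat g(\eta-\Pi\eta+v)-(v-\Pi\eta)\|,\qquad v\in\mathcal G.$$

This is its loss at the parameter $v-\Pi\eta$ and the error $\eta$. Choose $M_0$ with $P(|\Pi\eta|>M_0)\le1/(2L)$, and then $M$ with $(1+M_0/M)^n\le2$. Average over the ball $|v|\le M$ in $\mathcal G$. When $|\Pi\eta|\le M_0$, its translate by $-\Pi\eta$ lies in the ball of radius $M+M_0$. Hence some $v$ satisfies

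$$E\big[D_v(\eta)\mathbf 1\{|\Pi\eta|\le M_0\}\big]\le2\rho.$$

Take $\mathcal E=\{|\Pi\eta|\le M_0,\ D_v(\eta)\le r\}$. If $\eta-\eta'\in\mathcal G$, then $\|\eta-\eta'\|\le D_v(\eta)+D_v(\eta')$. This proves (4.1).

*Step 2: one round of averaging.* Assume (3.6) and use the notation of Section 3, with $\sigma=\Lambda L^4\ell$ for a large constant $\Lambda$. The constants $C$ in the entropy estimates below do not depend on $\Lambda$. Let $\nu$ be an ensemble of order $\tau<J$ whose barycenter is at most $(1-1/L)^{-\tau}\pi$. Note that $(1-1/L)^{-J}\le e^6$.

We construct an error vector with law $P$ that approximately contains $V(\zeta)$. Take $(\zeta,\eta_0)\sim\nu\otimes P$ and put $Y_0=V(\zeta)+\eta_0$. Let $\zeta_0$ be a replica of $\zeta$ given $Y_0$, and set

$$\eta=Y_0-V(\zeta_0),\qquad W=\eta-V(\zeta).$$

The pairs $(\zeta_0,Y_0)$ and $(\zeta,Y_0)$ have the same law, so $\eta\sim P$.

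Write $V=V(\zeta)$ and $V_0=V(\zeta_0)$, and let $m$ be the density of $Y_0=W+V+V_0$. Relative to $\nu\otimes\nu\otimes P$, the triple $(\zeta,\zeta_0,W)$ has density

$$\frac{f(W+V)f(W+V_0)}{f(W)f(W+V+V_0)}\cdot\frac{f(Y_0)}{m(Y_0)}.$$

The logarithm of the last factor has nonpositive expectation. By (3.5), and Lemma 3.7 applied to $Y_0$ with $\Delta=0$,

$$K(\operatorname{law}(\zeta,W)\|\nu\otimes P)\le2E\gamma(V,V_0)\le CL\epsilon(H(\nu)+\ell). \tag{4.2}$$

Now condition the law of $(\zeta,W)$ on $\eta=W+V(\zeta)\in\mathcal E$. The new law $\nu'$ of $\zeta$ satisfies $\nu'\le(1-1/L)^{-1}\nu$. It is therefore an ensemble with $H(\nu')\le2H(\nu)$. Replacing the reference marginal $\nu$ by the true marginal $\nu'$ only lowers relative entropy. Hence (3.2) and (4.2) give, for the conditioned law,

$$K(\operatorname{law}(\zeta,W)\|\nu'\otimes P)\le C+CL\epsilon(H(\nu)+\ell).$$

Under this law, put

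$$Y=W+U(\zeta)=\eta+X(\zeta),$$

and let $\tilde\zeta$ be a replica of $\zeta$ given $Y$. Lemma 3.7 with $Z=U$ yields

$$I(\zeta;\tilde\zeta)\le CL+CL^2\epsilon(H(\nu)+\ell). \tag{4.3}$$

Almost surely, both $Y-X(\zeta)$ and $Y-X(\tilde\zeta)$ belong to $\mathcal E$. Also $(h_\zeta-h_{\tilde\zeta})/\sigma\in\mathcal K$. Thus (4.1) gives

$$\|h_\zeta-h_{\tilde\zeta}\|\le2\sigma r\quad\text{a.s.} \tag{4.4}$$

Apply Lemma 3.8 to $\nu'$. The resulting ensemble $\nu^+$ has barycenter at most $(1-1/L)^{-\tau-1}\pi$. Since $\epsilon=C_0/(\Lambda L^3\ell)$, for large $\Lambda$ we have

$$H(\nu^+)\le CL^2+CL^3\epsilon(H(\nu)+\ell)\le\tfrac12H(\nu)+CL^2. \tag{4.5}$$

The minimum of $\|h_\zeta\|$ over the support has decreased by at most $2\sigma r$.

*Step 3: iteration.* Start with the ensemble of order zero obtained by drawing $\omega\sim\pi$ and taking the point mass at $\omega$ together with $F=S(\omega)$. By (3.7), its value of $H$ is at most $Cn(L+\ell)$. After $J$ rounds we reach an ensemble $\nu$ with

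$$H(\nu)\le C(L^2+\ell),\qquad \min_{\operatorname{supp}\nu}\|h_\zeta\|>\delta^{1/p}u-2J\sigma r.$$

Let $(\zeta,\eta_0)\sim\nu\otimes P$. For large $\Lambda$, Lemma 3.7 shows that the laws of $U(\zeta)+\eta_0$ and $V(\zeta)+\eta_0$ each have relative entropy at most $1/50$ with respect to $P$. By Pinsker's inequality, each vector lies outside $\mathcal E$ with probability at most $1/4+1/10$. So both lie in $\mathcal E$ with positive probability.

Their difference is $X(\zeta)$. By (4.1), some state in the support therefore has $\|h_\zeta\|\le2\sigma r$. We have shown that (3.6) implies

$$u\le2(J+1)\sigma r\,\delta^{-1/p}\le CL^5r\,\delta^{-1/p}\big(1+\log(2/\delta)\big). \tag{4.6}$$

The measure $w$ has mass at most one. Integrating this quantile bound over $\delta\in(0,1)$ gives $\int\|h\|\,dw\le CL^5r$ for the original pairing. Lemma 3.3 and $r=4L\rho$ complete the proof. ∎

**Proof of Theorem 2.2:** Use Example 2.1. Since $\beta=(s+1)/2>\max(1,p/4)$, we can fix $d=4k\ge8$ such that

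$$(\beta-1)d>2,\qquad \frac d{\beta d-1}<\frac4p. \tag{4.7}$$

Constants may now depend on $p$, $s$ and $d$, and $N$ is large.

*The i.i.d. risk.* In block $u$, let $\hat\theta_u$ be the smallest minimizer over $\theta$ of $\prod_j(1+|Y_{u,j}-\theta z_j(u)|)$. The error $\hat\theta_u-\theta_u$ does not depend on $\theta_u$. If $t$ is an integer nearest to this error, then $|z_j|\le2$ gives

$$\prod_{j=1}^d\frac{1+|\varepsilon_{u,j}|}{1+|\varepsilon_{u,j}-tz_j(u)|}\ge2^{-d}. \tag{4.8}$$

We claim that, whenever $E|\eta|^s\le1$ and $|t|\ge1$,

$$\sum_{v\in\mathcal U}E\Big(\frac{1+|\eta|}{1+|\eta-tv|}\Big)^\beta\le C\big(N|t|^{-\beta}+|t|^{1-\beta}\big). \tag{4.9}$$

The region $|\eta|\le|t|/2$ contributes at most $CN|t|^{-\beta}$, because $\beta\le s$. On $|\eta|>4|t|$ the ratio is at most 2, so this region contributes at most $CN|t|^{-s}$. In the remaining region, use $\beta>1$ and the spacing $|t|/N$ of the points $tv$ to get

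$$\sum_v(1+|\eta-tv|)^{-\beta}\le C(1+N/|t|).$$

That region thus contributes at most $C|t|^{\beta-s}(1+N/|t|)$. Since $\beta-s=1-\beta$, (4.9) follows.

Apply Markov's inequality with exponent $\beta$ to (4.8), and sum over $u\in\mathcal U^d$ and over $t$. The sum over $u$ factors into $d$ sums of the form (4.9). For $x\ge1$,

$$P\big(\max_u|\hat\theta_u-\theta_u|>x\big)\le C\big(N^dx^{1-\beta d}+x^{1-(\beta-1)d}\big).$$

Integration and (4.7) give

$$R^*(\mathcal I_s)\le CN^{d/(\beta d-1)}. \tag{4.10}$$

This risk is positive because $\mathcal I_s$ contains a nondegenerate normal law.

*The NOD law.* Put

$$\delta=N^{-4},\qquad \delta_0=2^{-d-3}\delta^k=2^{-d-3}N^{-d},\qquad a=\tfrac13(4\delta)^{-1/p}.$$

Different blocks will be independent. In block $u$, write $z(u)=z'+z''$, where $z'$ is supported on the first $2k$ coordinates and $z''$ on the last $2k$. Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^d$. Give the error vector

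- mass $\delta/(d-1)$ at $3a(\mathbf e_i-\mathbf e_j)$, for each ordered pair $i\ne j$;
- mass $\delta_0$ at each of the four *long* vectors $\pm az'$, $\pm az''$;
- mass $\delta_0$ at each of $\pm av\mathbf e_j$, for $j\le d$ and $v\in\mathcal U\setminus\{u_j\}$;
- the remaining mass at zero.

Every coordinate, in every block, has mass $\delta$ at each of $\pm3a$, mass $\delta_0$ at each of $\pm av$ for $v\in\mathcal U$, and the rest at zero. Since $N\delta_0\le\delta$, its $p$th absolute moment is at most $4\delta(3a)^p=1$.

The block law is invariant under negation, so it suffices to check the upper orthant inequality. Thresholds $y_j<-3a$ can be omitted, and a threshold $y_j\ge3a$ makes the probability zero. Let $T_+=\{j:0\le y_j<3a\}$ and $T_-=\{j:-3a\le y_j<0\}$. Put $p_j=P(\varepsilon_j>y_j)$ on $T_+$ and $p_j=P(\varepsilon_j\le y_j)$ on $T_-$. Then $\delta\le p_j\le2\delta$, and we must show

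$$Q:=P(\varepsilon_j>y_j\ \forall j)\le\prod_{T_+}p_j\prod_{T_-}(1-p_j). \tag{4.11}$$

If $|T_+|\ge2$, only the long vectors contribute, and each has $k$ positive coordinates. Thus $Q=0$ when $|T_+|>k$. Otherwise $Q\le4\delta_0\le2^{-d}\delta^k$, which proves (4.11).

If $T_+=\{i\}$, the atoms $3a(\mathbf e_i-\mathbf e_j)$ with $j\in T_-$ are excluded. For $\delta\le1/(4d)$,

$$Q\le p_i-\frac{|T_-|\delta}{d-1}\le p_i(1-2\delta|T_-|)\le p_i\prod_{T_-}(1-p_j).$$

If $T_+$ is empty, note that two negative coordinates occur only on the long vectors. Bonferroni's inequalities give

$$Q\le1-\sum_{T_-}p_j+4\delta_0\binom{|T_-|}2,\qquad
\prod_{T_-}(1-p_j)\ge1-\sum_{T_-}p_j+\frac{\delta^2}2\binom{|T_-|}2.$$

In the second bound we used that the third elementary symmetric sum of the $p_j$ is at most half the second. Since $4\delta_0\le\delta^2/2$, (4.11) holds again. Hence the joint law $P$ belongs to $\mathcal N_p$.

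*The NOD risk.* Let the $\theta_u$ be independent and uniform on $\{0,a\}$. The observation $az'$ in block $u$ arises from the error $az'$ if $\theta_u=0$, and from the error $-az''$ if $\theta_u=a$. It has probability $\delta_0$ in both cases, so the posterior of $\theta_u$ is then uniform.

Such an observation occurs in some block with probability at least $1-\exp(-2^{-d-3})$. On that event, every estimator has posterior expected loss at least $a/2$. Therefore $R(P)\ge N^{4/p}/C$. Together with (4.7), (4.10) and $n=dN^d$, this proves (2.3). ∎

**Proof of Theorem 2.3:** Let $P=P_{p/4}$ in (a) and $P=\Phi$ in (b). Take a finite $\rho>R(P)$ and put $r=4\rho$. There is an estimator such that each set

$$\mathcal E_g=\{\eta:\|\hat g(\mathbf g+\eta)-g\|\le r\},\qquad g\in\mathcal G,$$

has probability at least $3/4$. Here $\mathcal K=2\mathcal G$, so $h_\zeta/\sigma\in\mathcal G$ for $\sigma\ge2$. We use two observations.

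First, given $\zeta$, draw $W$ from $P$ conditioned on $\mathcal E_{h_\zeta/\sigma}$, and put $Y=X(\zeta)+W$. The law of $\zeta$ is unchanged, and Lemma 3.4 applies with $\Delta=\log(4/3)$. For a replica $\tilde\zeta$, both $h_\zeta/\sigma$ and $h_{\tilde\zeta}/\sigma$ lie within $r$ of $\hat g(Y)$. Hence (4.4) holds.

Second, let $\eta\sim P$ be independent of $\zeta$, and suppose that the law of $X(\zeta)+\eta$ has relative entropy at most $1/50$ with respect to $P$. Then $\hat g(X(\zeta)+\eta)$ is within $r$ of zero with probability at least $3/4-1/10$, and within $r$ of $h_\zeta/\sigma$ with probability at least $3/4$. Thus $\|h_\zeta\|\le2\sigma r$ for some $\zeta$ in the support.

(a) Lemma 3.7 with $(Z,q)=(X,p/4)$ gives (4.3) for the replicas in the first observation. The iteration (4.5) is therefore unchanged. At its end, Lemma 3.7 and the second observation give (4.6). Now $r=4\rho$, so Lemma 3.3 yields the factor $L^5$.

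(b) Dividing the observations by $B$ keeps the errors in $\mathcal N_2$, and $\mathcal G/B\subset\mathcal G$. We may therefore assume $B=1$. Assume (3.6), and use the probability $\pi$ in (3.7), without the subsequent rescaling and without marks. A state is now simply a probability $\mu$ on $\Omega$. We first show that

$$|\mathbf h_\zeta|^2\le C(H(\zeta)+\ell). \tag{4.12}$$

Put $t=\mathbf h_\zeta/\Lambda$ with $\Lambda\ge12$. Since $|h(x_i)|\le2$, (3.4) gives $|t_i(\xi_i^1-\xi_i^2)|\le1/2$. It follows that

$$t_i(\xi_i^1-\xi_i^2)\le\psi(t_i\xi_i^1)+\psi(-t_i\xi_i^2)+\mathbf 1\{|t_i|\xi_i^1\ge\tfrac12\}+\mathbf 1\{|t_i|\xi_i^1\le-\tfrac12\}.$$

By expanding a product and using the first bound in (3.3), the sum over $i$ of either indicator has exponential moment at most $(2/\delta)e^{28|t|^2}$ under $\pi$. The two $\psi$-sums are controlled by the second bound in (3.3). Applying (3.1) to the four sums, and using (3.4), we get

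$$\Lambda|t|^2=\langle t,\mathbf h_\zeta\rangle\le C(H(\zeta)+\ell+|t|^2).$$

A large $\Lambda$ gives (4.12).

Take $\sigma=\Lambda'\sqrt\ell$ with a large constant $\Lambda'$. For a law $\nu$ on states with barycenter $\pi$, form the replicas of the first observation. Lemma 3.4 and (4.12) give

$$I(\zeta;\tilde\zeta)\le1+E|X(\zeta)|^2\le\tfrac12H(\nu)+2.$$

Let $\nu^+$ be the law of $E(\tilde\mu\mid\zeta)$. Its barycenter is $\pi$, and $H(\nu^+)\le I(\zeta;\tilde\zeta)$ by data processing. By (4.4), the minimum of $\|h_\zeta\|$ decreases by at most $2\sigma r$.

Start from point masses and perform $J$ rounds. Then $H(\nu)\le C\ell$. For independent $\eta\sim\Phi$ and large $\Lambda'$,

$$K\big(\operatorname{law}(X(\zeta)+\eta)\,\|\,\Phi\big)\le\tfrac12E|X(\zeta)|^2\le1/50.$$

The second observation now gives $u\le2(J+1)\sigma r\le CLr\sqrt\ell$. Integrating over $\delta$ and applying Lemma 3.3 proves (b). ∎
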